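# When do optimal tests exist in models with parameter-dependent support?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives necessary and sufficient conditions for the existence of asymptotically uniformly most powerful (AUMP) tests when the boundary of the support depends on a vector of parameters. Covariates are arbitrary, the gradient of the boundary may change sign, and nuisance parameters may enter the boundary. At each significance level, a one-sided AUMP test exists in exactly three kinds of design, and a two-sided one in exactly one. The slope of the power envelope at the null is always the value of a quantile regression problem. For a class of designs that contains the model of Shimizu and Otsu (2024), we obtain AUMP tests that use no knowledge of the density.

## 1. Introduction

This paper asks which models with parameter-dependent support admit an asymptotically uniformly most powerful (AUMP) test. Such models arise in the analysis of job search and auctions (Flinn and Heckman, 1982; Donald and Paarsch, 2002). Their boundary parameters can be estimated at rate $n$, and the Gaussian theory of optimal tests (Choi, Hall and Schick, 1996) does not apply to them.

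Shimizu and Otsu (2024, Theorems 4–6) construct one-sided and two-sided AUMP tests under four restrictions. The boundary depends on a single parameter, it increases in that parameter at every covariate value, the covariates have finite support, and the density is known up to a $\sqrt n$-estimable parameter. The first restriction already excludes a boundary with an unknown intercept and slope. It is natural to ask how far their conclusion extends.

We answer this question without any of the four restrictions. Section 2 sets out the model and an auction example. Section 3 treats *separated* designs, in which no observation has a boundary that moves with both the tested parameter and a nuisance parameter. There we strengthen the theorems of Shimizu and Otsu to arbitrary covariates and an unknown density. Section 4 contains the main results:

- A one-sided AUMP test exists if and only if the design is separated, or is a comparison of two groups, or the alternative only lowers the boundary on a set that binds with probability at most the significance level (Theorem 4).
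- A two-sided AUMP test exists if and only if one restriction is tested, the design is separated, and the tested parameter moves the boundary in a single direction (Theorem 5).

Both rest on a formula for the slope of the power envelope, in which a quantile regression takes the place of the least squares projection that defines the efficient score in regular models (Theorem 3). All proofs are in the Appendix.

The closest work is that of Shimizu and Otsu (2024), whose optimality criterion we adopt and whose rejection rules we extend in Section 3. The limit experiment comes from Hirano and Porter (2003) and, in its Poisson form, from Chernozhukov and Hong (2004). The optimality results of those two papers concern estimation. Dachian, Kutoyants and Yang (2014) compare tests with the Neyman–Pearson envelope in singular Poisson models, and Reiß and Wahl (2019) obtain minimax testing rates for nonparametric boundaries. In our two-group design, the limit problem is essentially the classical comparison of two exponential location parameters (Paulson, 1941). We claim no novelty for the optimal tests in that classical problem, and it is known that uniformly most powerful (UMP) tests can survive nuisance parameters in exponential location models (Takeuchi, 1969; Kabe and Laurent, 1981). The envelope formula and the classification appear to be new.

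## 2. General framework and application

We observe $n$ independent copies of $(Y,X)$, where $X$ takes values in a standard Borel space $\mathcal X$, its law $P_X$ does not depend on the parameters, and
$$
Y\mid X=x\ \sim\ f(y|x,\theta,\gamma)\,\mathbb I\{y\ge g(x,\theta)\}. \tag{1}
$$
Here $\theta=(\tau,\zeta')'\in\mathbb R^d$. The scalar $\tau$ is of interest, and $\zeta$, which is absent if $d=1$, is a nuisance parameter in the boundary. The nuisance parameter $\gamma$ may be infinite dimensional. As in Shimizu and Otsu (2024), optimality is assessed at each fixed $\gamma$, which we drop from the notation. Fix an interior point $\theta_0=(\tau_0,\zeta_0')'$.

**Assumption 1.** There are functions $\bar f,\bar G$ with $E[\bar f(X)\bar G(X)]<\infty$ such that the following hold for all $x$ and all $\theta$ in a neighborhood of $\theta_0$.

(i) $g(x,\cdot)$ is differentiable at $\theta_0$ with gradient $G(x)=(G_\tau(x),G_\zeta(x)')'$, and $|g(x,\theta)-g(x,\theta_0)|\le\bar G(x)|\theta-\theta_0|$.

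(ii) On $\{y\ge g(x,\theta)\}$ we have $f(y|x,\theta)\le\bar f(x)$, and $f(y|x,\theta)\to f_0(x)>0$ as $(y,\theta)\to(g(x,\theta_0),\theta_0)$.

(iii) As $\theta\to\theta_0$,
$$
E\int_{g(X,\theta)\vee g(X,\theta_0)}^\infty\Big(\sqrt{f(y|X,\theta)}-\sqrt{f(y|X,\theta_0)}\Big)^2dy=o(|\theta-\theta_0|).
$$

(iv) $G(X)'h=0$ almost surely only if $h=0$.

Assumption 2 of Shimizu and Otsu (2024) implies Assumption 1 with $d=1$. In particular, their bound on the squared score and the mean value theorem make the integral in (iii) of order $|\theta-\theta_0|^2$.

Let $P_{n,h}$ be the law of the sample at $\theta_0+h/n$, for $h\in\mathbb R^d$. Write $t=t(h)$ for the first coordinate of $h$, and $N=\{h:t(h)=0\}$. The one-sided problem is $t\le0$ against $t>0$. The opposite one follows on replacing $\tau$ by $-\tau$. The two-sided problem is $t=0$ against $t\ne0$. Throughout, $\alpha\in(0,1)$ and $L=\log(1/\alpha)$.

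**Definition 1.** A sequence of tests $\phi_n$ has *asymptotic level* $\alpha$ if $\limsup_nE_{n,h}\phi_n\le\alpha$ at every null $h$. It is *AUMP* if, in addition,
$$
\liminf_nE_{n,h}\phi_n\ge\limsup_nE_{n,h}\psi_n
$$
at every alternative $h$, for every sequence $\psi_n$ of asymptotic level $\alpha$. *AUMP unbiased* tests are defined in the same way within the sequences that also satisfy $\liminf_nE_{n,h}\psi_n\ge\alpha$ at every alternative.

As an application, take the procurement auction of Hirano and Porter (2003), with $I$ bidders whose costs are exponential with mean $s(x,\theta)$. A bid equals the cost plus $s(x,\theta)/(I-1)$. With a bounded, nondegenerate scalar covariate, the specification
$$
s(x,\theta)=e^{\zeta-\tau x},\qquad g(x,\theta)=\frac{s(x,\theta)}{I-1} \tag{2}
$$
satisfies Assumption 1. The unknown cost level $\zeta$ enters the boundary, so the theorems of Shimizu and Otsu do not cover tests on $\tau$.

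We now describe the limit experiment. Put
$$
\mu(dx)=f_0(x)\mathbb I\{G(x)\ne0\}P_X(dx),\qquad m=\int G\,d\mu,\qquad a(h)=\int(G'h)_+\,d\mu .
$$
Statements about $x$ are understood $\mu$-almost everywhere. Under $P_h$, let $\Pi$ be a Poisson process on $\mathcal X\times\mathbb R$ with intensity $\mathbb I\{y\ge G(x)'h\}\mu(dx)\,dy$. The parameter values compatible with $\Pi$ form the closed convex set
$$
K=\{h: G(x)'h\le y\ \text{ for all }(x,y)\in\Pi\}.
$$
For a $\sigma$-finite measure $Q$ constructed in the Appendix,
$$
dP_h=e^{m'h}\,\mathbb I\{h\in K\}\,dQ,\qquad P_h\{\tilde h\in K\}=e^{-a(\tilde h-h)}. \tag{3}
$$

**Lemma 1.** Let Assumption 1 hold. Every subsequence of a sequence of tests has a further subsequence whose power functions converge pointwise to the power function of a test in $\{P_h\}$. Conversely, every power function in $\{P_h\}$ is the pointwise limit of the power functions of a sequence of tests.

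Hence an AUMP test exists if and only if $\{P_h\}$ has a UMP test, and a sequence whose power converges to that of a UMP test is AUMP. The same holds for unbiased tests.

Finally, we divide the covariate values according to whether the nuisance parameter moves the boundary:
$$
\mathcal X_0=\{G_\zeta=0\},\qquad \mathcal X_1=\{G_\zeta\neq0\},\qquad \mathcal X_0^\pm=\mathcal X_0\cap\{\pm G_\tau>0\},\qquad a^\pm=\int_{\mathcal X_0^\pm}|G_\tau|\,d\mu .
$$

## 3. Benchmark case

**Assumption 2.** There is a known set of covariate values on which $g(x,\theta)$ depends on $\theta$ only through $\tau$. Off this set it depends on $\theta$ only through $\zeta$.

This assumption is no restriction when $d=1$. Under it, the sets $\mathcal X_0^\pm$ are known, and $a^++a^->0$ by Assumption 1(iv). For $X_i\in\mathcal X_0^\pm$, the residual
$$
V_i=\frac{Y_i-g(X_i,\theta_0)}{|G_\tau(X_i)|}
$$
can be computed from $\tau_0$ alone. Let $V^\pm_{(1)}\le V^\pm_{(2)}\le\cdots$ be the ordered residuals in $\mathcal X_0^\pm$, with $\min\emptyset=\infty$. For any integers $k_n\to\infty$ with $k_n/n\to0$, put
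$$
T_n^\pm=\frac{k_nV_{(1)}^\pm}{V^\pm_{(k_n+1)}-V^\pm_{(1)}},
$$
and set $T_n^\pm=0$ if the group has too few observations. The denominator serves as a spacing estimator of the reciprocal density, in the manner of Bloch and Gastwirth (1968).

### 3.1. One-sided tests

Define
$$
\phi_n=\begin{cases}\mathbb I\{T_n^+>L\ \text{ or }\ V^-_{(1)}<0\}&\text{if }a^+>0,\\[2pt] \mathbb I\{T_n^-<-\log(1-\alpha)\}&\text{if }a^+=0.\end{cases} \tag{4}
$$
With probability tending to one, the first case applies exactly when some $X_i$ lies in $\mathcal X_0^+$.

**Theorem 1.** Under Assumptions 1 and 2, the test (4) is AUMP at level $\alpha$ for $t\le0$ against $t>0$. Its limiting power at $t>0$ is
$$
\min\big\{1,\ 1-e^{-a^-t}+\alpha e^{(a^+-a^-)t}\big\}.
$$

### 3.2. Two-sided test

**Theorem 2.** Let Assumptions 1 and 2 hold with $a^-=0$. Then $\mathbb I\{T_n^+\notin[0,L]\}$ is AUMP at level $\alpha$ for $t=0$ against $t\neq0$.

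The case $a^+=0$ is symmetric. Neither test uses $f$, $P_X$, or an estimator of $\gamma$, although their competitors may use the true values of all three. In the model of Shimizu and Otsu, ignorance of the density therefore costs no local power.

## 4. General case

We now impose only Assumption 1. Define the power envelope
$$
\beta(t)=\sup\{E_h\phi:\ E_\eta\phi\le\alpha\text{ for all }\eta\in N\},\qquad t=t(h)>0 .
$$
It depends on $h$ only through $t$, because the map $(x,y)\mapsto(x,y+G(x)'\eta)$ carries $P_h$ to $P_{h+\eta}$. Let $\rho(u)=\alpha u_++(1-\alpha)u_-$ be the check function of Koenker and Bassett (1978), and put
$$
J=\min_{v:\,t(v)=1}\int\rho(G'v)\,d\mu . \tag{5}
$$
The minimum is attained by Assumption 1(iv).

**Theorem 3.** Under Assumption 1, $\beta(t)=\alpha+Jt+o(t)$ as $t\downarrow0$.

The least favorable direction is thus found by an $\alpha$-quantile regression of $G_\tau$ on $G_\zeta$. Unlike its counterpart in regular models, it depends on the significance level.

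### 4.1. One-sided tests

For $S\subset\mathcal X$, let $K^S\supset K$ be defined as $K$ is, after deleting the points of $\Pi$ with $x\in S$. Consider three conditions.

**Condition A (separation).** There is $v$ with $t(v)=1$ and $G'v=0$ on $\mathcal X_1$.

**Condition B (two groups).** We have $a^+=0$. Moreover, there are linear coordinates $(h_1,h_2,h_3)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ with $t=h_1-h_2$, a function $\omega>0$, and a partition $\mathcal X_1=S_1\cup S_2\cup S_3$ with $\mu(S_1),\mu(S_2)>0$, such that
$$
G'h=\omega h_1\ \text{ on }S_1,\qquad G'h=\omega h_2\ \text{ on }S_2,\qquad G'h\ \text{ depends only on }h_3\text{ on }S_3 .
$$

**Condition C (a rarely binding set).** There is $v$ with $t(v)=1$ and $G'v\le0$ such that, for $S=\{G'v<0\}$,
$$
p(v):=P_0\{K^S\cap N\ne K\cap N\}\le\alpha .
$$

Condition A is the first-order form of Assumption 2, after a linear redefinition of $\zeta$. In Condition C, $p(v)$ is the null probability that observations from $S$ help to delimit the feasible values of the nuisance parameter. Only Condition C depends on $\alpha$.

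**Theorem 4.** Under Assumption 1, an AUMP test at level $\alpha$ for $t\le0$ against $t>0$ exists if and only if at least one of Conditions A, B and C holds. The same is true for the null hypothesis $t=0$.

The proof exhibits the UMP test of the limit experiment in each case. Feasible versions for known separated and two-group structures are given in Theorems 1 and 6. Under Condition C our construction uses $\theta_0$ and $\mu$, and we do not provide a feasible version.

If $d\ge2$ and $G(X)'h\neq0$ almost surely for each $h\ne0$, then A and B fail and every candidate $v$ in C has $p(v)=1$. So a linear boundary with an intercept and regressors having a joint density admits no AUMP test at any level.

In the auction model (2), $G\,d\mu=(I-1)^{-1}(-x,1)'\,dP_X$. Condition A fails, and Condition B holds exactly when $X$ takes two values. The set $K\cap N$ is a half-line, and the point that fixes its end has covariate distribution $P_X$. The candidates in Condition C are $v=(1,c)'$ with $c\le\underline x:=\operatorname{ess\,inf}X$, and $p(v)=P\{X>c\}$. An AUMP test of $t\le 0$ therefore exists if and only if $X$ is binary or $P\{X>\underline x\}\le\alpha$.

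### 4.2. Two-sided test

**Theorem 5.** Let Assumption 1 hold.

(i) An AUMP test at level $\alpha$ for $t=0$ against $t\ne0$ exists if and only if Condition A holds and $a^+a^-=0$.

(ii) If $\tau$, and hence $t$, is instead a vector of dimension at least two, there is no AUMP test for $t=0$ against $t\ne0$ at any level.

To first order, the designs of Theorem 2 are thus the only ones in which the two-sided optimality found by Shimizu and Otsu can occur.

### 4.3. Comparison of two groups

For two groups, a two-sided optimum is recovered by requiring unbiasedness.

**Assumption 3.** In some linear coordinates, $\theta=(\theta_1,\theta_2,\theta_3')'$ and $\tau=\theta_1-\theta_2$. On known disjoint sets $S_j$, $j=1,2$, we have $g(x,\theta)=g_j(x,\theta_j)$, where $g_j(x,\cdot)$ is continuous and strictly increasing on an open interval of values of $\theta_j$. Elsewhere $g$ depends on $\theta$ only through $\theta_3$.

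For $X_i\in S_j$, let $V_i=\sup\{s:g_j(X_i,s)\le Y_i\}$, with order statistics $V_{j,(1)}\le V_{j,(2)}\le\cdots$. With $k_n$ as before, put
$$
\hat\tau=V_{1,(1)}-V_{2,(1)},\qquad \hat a_j=\frac{k_n}{n(V_{j,(k_n+1)}-V_{j,(1)})}.
$$
Let $c(a_1,a_2)$ be the upper $\alpha$-quantile of $\xi_1/a_1-\xi_2/a_2$, where $\xi_1,\xi_2$ are independent standard exponential variables.

**Theorem 6.** Under Assumptions 1 and 3, the following hold at level $\alpha$.

(i) $\mathbb I\{n(\hat\tau-\tau_0)>c(\hat a_1,\hat a_2)\}$ is AUMP for $t\le0$ against $t>0$.

(ii) The test that rejects when
$$
\tau_0\notin\Big[\hat\tau-\frac{L}{n\hat a_1},\ \hat\tau+\frac{L}{n\hat a_2}\Big]
$$
is AUMP unbiased for $t=0$ against $t\neq0$.

These tests again use no knowledge of the density. They cover model (2) with a binary covariate.

## Appendix A. Mathematical appendix

**Notation.** Integrals of functions of $x$ are with respect to $\mu$, and a null subset of $\mathcal X$ is a $\mu$-null one. By Assumption 1, $\int|G|<\infty$ and $h\mapsto\int|G'h|=a(h)+a(-h)$ is a norm. A point $(x,y)$ *excludes* $h$ if $y<G(x)'h$.

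If $|\ell|\le R|G|$ for some $R$, let $P^\ell$ be the law of the Poisson process with intensity $\mathbb I\{y\ge\ell(x)\}\mu(dx)\,dy$. For $\tilde\ell\ge\ell$, the law $P^{\tilde\ell}$ is $P^\ell$ conditioned on having no point below $\tilde\ell$, an event of probability $e^{-\int(\tilde\ell-\ell)}$. The measures $e^{R\int|G|}P^{-R|G|}$ therefore increase, as $R\to\infty$, to a $\sigma$-finite measure $Q$ satisfying (3).

Almost surely, only finitely many points lie below $R|G|$ for each $R$. Also $\|P_h-P_{\tilde h}\|_{TV}\le\int|G'(h-\tilde h)|$, so power functions are continuous. We often use the following fact. Given finitely many disjoint regions of finite intensity, there is positive probability that prescribed ones of positive intensity contain a point and the others are empty.

For any test $\phi$, any $\eta\in N$ and $w=h-\eta$, splitting $E_h\phi$ according to whether $\eta\in K$ and using (3) gives
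$$
E_h\phi=1-e^{-a(-w)}+e^{m'w}E_\eta\phi-E_h[(1-\phi)\mathbb I\{\eta\notin K\}]-e^{m'w}E_\eta[\phi\,\mathbb I\{h\notin K\}]. \tag{6}
$$
In particular,
$$
\beta(t(w))\le1-e^{-a(-w)}+\alpha e^{m'w}. \tag{7}
$$
We say that $\phi$ *matches* $(h,\eta)$ if $E_\eta\phi=\alpha$ and the last two terms of (6) vanish. A level $\alpha$ test that matches $(h,\eta)$ is most powerful against $h$.

### A.1. Proof of Lemma 1

*Step 1: Simplify the model.* Write $g_0=g(\cdot,\theta_0)$. Let $f^*(y|x)$ equal $f(y|x,\theta_0)$ for $y\ge g_0(x)$ and $f_0(x)$ otherwise. Let $p_{n,h}$ be the density (1) at $\theta_0+h/n$, and put $p^*_{n,h}=f^*\,\mathbb I\{y\ge g_0+G'h/n\}$.

Both functions vanish below the strip $|y-g_0|\le\bar G|h|/n$. Above the strip, Assumption 1(iii) applies. Within it, substitute $y=g_0+u/n$. Both functions are then bounded by $\bar f$ and converge to $f_0\mathbb I\{u\ge G'h\}$ for almost every $u$. By dominated convergence,
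$$
nE\int\Big(\sqrt{p_{n,h}}-\sqrt{p^*_{n,h}}\Big)^2dy\to0,\qquad c_{n,h}:=E\int p^*_{n,h}\,dy=1-\frac{m'h}{n}+o(n^{-1}).
$$
The squared Hellinger distance between $p_{n,h}$ and $p^*_{n,h}/c_{n,h}$ is thus $o(1/n)$, and the total variation distance between the two sample laws tends to zero. We may assume that the sample is drawn from $p^*_{n,h}/c_{n,h}$.

*Step 2: Show convergence of experiments.* Let $\Pi_n$ consist of the points $(X_i,n(Y_i-g_0(X_i)))$ with $G(X_i)\ne0$. The likelihood ratio of $\tilde h$ to $h$ is
$$
(c_{n,h}/c_{n,\tilde h})^n\,\mathbb I\{\tilde h\in K(\Pi_n)\},
$$
and the first factor tends to $e^{m'(\tilde h-h)}$.

On the window $\{y<R|G(x)|\}$, the intensity of $\Pi_n$ converges in $L^1$ to that of $\Pi$. By the Poisson approximation to the binomial law, the restriction of $\Pi_n$ to the window converges in total variation. This restriction determines $\mathbb I\{\tilde h\in K\}$ for $|\tilde h|\le R$. So the likelihood ratios converge jointly to those of (3), and
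$$
\lim_n\|P_{n,h}-P_{n,\tilde h}\|_{TV}\le|h-\tilde h|\textstyle\int|G|. \tag{8}
$$

*Step 3: Transfer power functions.* A diagonal argument over rational $h$ and (8) give a subsequence along which the power functions converge everywhere. When experiments converge to a dominated experiment, every pointwise limit of power functions is a power function of the limit (van der Vaart, 1998, Theorem 15.1). This proves the first claim.

Conversely, given $\phi$, let $\phi_R$ be its conditional expectation given the points in the window. It can be chosen the same for all $|h|\le R$, and for these $h$ Step 2 gives $E_{n,h}\phi_R(\Pi_n)\to E_h\phi$. If $R_n\to\infty$ slowly enough, the power of $\phi_{R_n}(\Pi_n)$ converges to $E_h\phi$ at every rational $h$, and by (8) at every $h$. ∎

### A.2. Proof of Theorems 1 and 2

*Step 1: Find the UMP tests in the limit.* This step uses only Condition A, which holds under Assumption 2 with $v=(1,0')'$. Put
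$$
W^\pm=\min\{y/|G_\tau(x)|:(x,y)\in\Pi,\ x\in\mathcal X_0^\pm\}.
$$
These variables are independent, and $W^\pm\mp t$ is exponential with rate $a^\pm$, or infinite if $a^\pm=0$. For $t>0$ we have $a(\pm tv)=a^\pm t$. So (7) with $w=tv$ bounds $\beta(t)$ by the expression in Theorem 1.

If $a^+>0$, the test $\mathbb I\{a^+W^+>L\text{ or }W^-<0\}$ has power $\alpha e^{a^+t}$ for $t\le0$. For $t>0$ its power is $1-e^{-a^-t}(1-\alpha e^{a^+t})_+$. If $a^+=0$, the test $\mathbb I\{a^-W^-<-\log(1-\alpha)\}$ has power $(1-(1-\alpha)e^{-a^-t})_+$ for all $t$. Both tests have level $\alpha$ and attain the bound.

If $a^-=0$, the test $\mathbb I\{a^+W^+\notin[0,L]\}$ has power $\min\{1,\alpha e^{a^+t}\}$ for $t\ge0$ and $1-(1-\alpha)e^{a^+t}$ for $t<0$. By (6) with $w=tv$, no level $\alpha$ test does better on either side.

*Step 2: Compute the limiting power.* Suppose $a^\pm>0$. By Assumption 1(i)–(ii) and dominated convergence, for every sequence $y_n=o(n)$,
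$$
nP_{n,h}\{X_1\in\mathcal X_0^\pm,\ nV_1<y_n\}=a^\pm(y_n\mp t)_++o(1+|y_n|). \tag{9}
$$
Taking $y_n$ constant, and noting that the two groups are disjoint, we obtain $n(V^+_{(1)},V^-_{(1)})\rightsquigarrow(W^+,W^-)$. For $c>0$, the number of residuals in $\mathcal X_0^\pm$ below $ck_n/(na^\pm)$ is binomial with mean $(c+o(1))k_n$. Chebyshev's inequality gives $nV^\pm_{(k_n+1)}/k_n\to1/a^\pm$ in probability. Hence $T_n^\pm=a^\pm nV^\pm_{(1)}+o_P(1)$. The power functions converge to those of Step 1, and Lemma 1 completes the proof. ∎

### A.3. Proof of Theorem 3

Let $v$ attain (5). Since $J=a(-v)+\alpha m'v$, inequality (7) with $w=tv$ gives $\beta(t)\le\alpha+Jt+O(t^2)$. We construct tests that nearly attain this slope.

*Step 1: Write the first-order condition.* Consider measurable $q:\mathcal X\to[0,1]$ with $q=0$ on $\{G'v>0\}$ and $q=1$ on $\{G'v<0\}$. The vectors $\int(\alpha-q)G_\zeta$ form a compact convex set. Its support function is the directional derivative of the objective in (5) at $v$, which is nonnegative. So the set contains zero. Fix a corresponding $q$, a population version of the regression rank scores of Gutenbrunner and Jurečková (1992).

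Put $\nu=(\alpha-q)_+/\alpha$, $\sigma=(q-\alpha)_+/(1-\alpha)$ and $r=(1-\alpha)/\alpha$. Then $\nu,\sigma\in[0,1]$ and $\nu\sigma=0$. Since $\int(\alpha-q)G'v=J$,
$$
\int(\nu-r\sigma)G'h=J\,t(h)/\alpha\qquad\text{for all }h. \tag{10}
$$

*Step 2: Construct the test.* Fix $\kappa\in(0,1)$ and define $s_*>0$ by $(e^{s_*}-1)^{-1}=\kappa r$. Choose $\delta>0$ with $\delta\int\sigma|G|<s_*$. For $\varepsilon\in(0,\delta)$ let
$$
\psi=\prod_{y\le\varepsilon|G(x)|}(1-\kappa\nu(x))\ \times\ \Big[1-e^{-s_*+\delta\int\sigma|G|}\prod_{-\varepsilon|G(x)|\le y\le\delta|G(x)|}(1-\sigma(x))\Big],
$$
where the products run over points of $\Pi$. The two factors are independent because $\nu\sigma=0$. Write $[G'h]$ for $G'h$ truncated to the interval $[-\varepsilon|G|,\delta|G|]$. The generating functional of the Poisson process gives
$$
E_h\psi=\exp\Big(-\kappa\int\nu\,(\varepsilon|G|-G'h)_+\Big)\Big\{1-\exp\Big(-s_*+\int\sigma[G'h]\Big)\Big\}. \tag{11}
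$$
As $\varepsilon\to0$, $E_0\psi\to1/(1+\kappa r)>\alpha$. The function $\log(1-e^{-s})$ is concave with derivative $\kappa r$ at $s_*$, so
$$
\frac1\kappa\log\frac{E_h\psi}{E_0\psi}\le\Gamma(h):=\int\big(\nu\min\{G'h,\varepsilon|G|\}-r\sigma[G'h]\big).
$$

*Step 3: Control its size on all of $N$.* Let $N_0=\{\eta\in N:G'\eta=0\text{ on }\{q\ne\alpha\}\}$. Since $\Gamma$ is invariant under $N_0$, it suffices to consider $\eta\in N$ orthogonal to $N_0$. If $|\eta|\le\delta$, then $[G'\eta]\ge G'\eta$, and (10) gives $\Gamma(\eta)\le0$. If $|\eta|>\delta$ and $u=\eta/|\eta|$, then
$$
\Gamma(\eta)\le\varepsilon(1+r)\int|G|-\delta\int\big(\nu(G'u)_-+r\sigma(G'u)_+\big).
$$
The last integral is positive. Otherwise $(\nu-r\sigma)G'u$ would be nonnegative with integral zero, which forces $u\in N_0$. By compactness, this integral is bounded away from zero over unit vectors of $N$ orthogonal to $N_0$. Hence, for small $\varepsilon$, we have $\Gamma\le0$ on $N$ and $E_0\psi\ge\alpha$. So $\alpha\psi/E_0\psi$ is a test of level $\alpha$ on $N$.

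By (10) and (11), its power at $tv$ has derivative $\kappa J$ at $t=0$. Letting $\kappa\uparrow1$ completes the proof. ∎

### A.4. Two auxiliary lemmas

The first lemma adapts the duality for least favorable distributions (Krafft and Witting, 1967) to our noncompact null.

**Lemma 2.** Let $t=t(h)>0$.

(i) Some test has level $\alpha$ on $\{t\le0\}$ and power $\beta(t)$ at $h$.

(ii) Let $\phi$ have level $\alpha$ on $N$ and power $\beta(t)$ at $h$. Then there is a locally finite measure $\Lambda$ on $N$ with $E_h\Lambda(K)<\infty$ such that, $P_h$-almost surely,
$$
\Lambda(K)\ge1\ \text{ on }\{\phi<1\},\qquad\Lambda(K)\le1\ \text{ on }\{\phi>0\}.
$$
Every $\eta$ in its support satisfies $E_\eta[\phi\,\mathbb I\{h\in K\}]=\alpha$ and $a(h-\eta)\le L$.

*Proof.* Let $N_h=\{\eta\in N:a(h-\eta)\le L\}$, a closed convex set. Consider tests $\psi$ that vanish off $\{h\in K\}$. By (3), such a test has $E_\eta\psi<\alpha$ for $\eta\in N\setminus N_h$, and
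$$
E_{\tilde h}\psi=E_h\big[\psi\, e^{m'(\tilde h-h)}\mathbb I\{\tilde h\in K\}\big]\qquad\text{for all }\tilde h.
$$
Let $\eta_1,\eta_2,\dots$ be dense in $N_h$. Among these tests, let $\psi_j$ maximize $E_h[\psi-\psi^2/(2j)]$ subject to $E_{\eta_i}\psi\le\alpha$ for $i\le j$. If $N_h$ is empty there are no constraints.

Since $\psi=0$ is strictly feasible, Lagrange multipliers exist. Regard them as a measure $\lambda_j$ on $N_h$, and put $\Lambda_j(d\eta)=e^{m'(\eta-h)}\lambda_j(d\eta)$. Pointwise maximization and complementary slackness give
$$
\psi_j=\min\{1,\,j(1-\Lambda_j(K))_+\}\,\mathbb I\{h\in K\},\qquad\alpha\lambda_j(N)=E_h[\psi_j\Lambda_j(K)]\le1 .
$$
It follows that
$$
D_j:=\alpha\lambda_j(N)+E_h(1-\Lambda_j(K))_+=E_h\big[\psi_j+(1-\psi_j)(1-\Lambda_j(K))_+\big]\le E_h\psi_j+1/j .
$$
For any $\phi$ of level $\alpha$ on $N$,
$$
\begin{aligned}
D_j-E_h\phi={}&\int\big(\alpha-E_\eta[\phi\,\mathbb I\{h\in K\}]\big)\lambda_j(d\eta)\\
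&+E_h\big[(1-\phi)(1-\Lambda_j(K))_++\phi\,(\Lambda_j(K)-1)_+\big].
\end{aligned} \tag{12}
$$
Both integrands are nonnegative, so $D_j\ge\beta(t)$. Pass to a subsequence along which $\psi_j\to\psi$ weakly in $L^2(P_h)$ and $\lambda_j\to\lambda$ vaguely. By continuity of power functions, $\psi$ has level $\alpha$ on $N$. Therefore $E_h\psi=\beta(t)$ and $D_j\to\beta(t)$.

For (i), let $t(\tilde h)<0$, and let $\eta$ be the point where the segment from $\tilde h$ to $h$ meets $N$. Then $a(h-\eta)\le a(h-\tilde h)$ and $G'\eta\vee G'h\le G'\tilde h\vee G'h$. Adding points above $G'h$ shrinks $K$ and cannot decrease $\psi_j$. Hence
$$
E_{\tilde h}\psi_j=e^{-a(h-\tilde h)}E^{G'\tilde h\vee G'h}\psi_j\le e^{-a(h-\eta)}E^{G'\eta\vee G'h}\psi_j=E_\eta\psi_j .
$$
In the limit, $E_{\tilde h}\psi\le E_\eta\psi\le\alpha$.

For (ii), we first show that $K\cap N_h$ is almost surely compact. Otherwise it contains a ray with some direction $u\ne0$. The definition of $N_h$ gives $G'u\ge0$. Almost surely, the values $G(x)$ at the points of $\Pi$ are dense in the support of $\mu\circ G^{-1}$, so the definition of $K$ gives $G'u\le0$. This contradicts Assumption 1(iv).

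Each fixed $\eta$ lies on $\partial K$ with probability zero, because $P_\eta$ has no point below $G'\eta+\varepsilon|G|$ with probability $e^{-\varepsilon\int|G|}$. By Fubini's theorem, $\lambda(\partial K)=0$ almost surely. Thus $\Lambda_j(K)\to\Lambda(K)$ almost surely, where $\Lambda(d\eta)=e^{m'(\eta-h)}\lambda(d\eta)$.

Both terms of (12) tend to zero. Fatou's lemma applied to the second gives the two inequalities for $\Lambda(K)$. The integrand of the first is continuous and nonnegative, so it vanishes on the support of $\lambda$, which lies in $N_h$. Finally, $E_h\Lambda(K)=\int P_\eta\{h\in K\}\lambda(d\eta)\le1/\alpha$. ∎

Call $\phi$ *optimal* if it has level $\alpha$ on $N$ and $E_h\phi=\beta(t(h))$ whenever $t(h)>0$. Since $\beta\ge\alpha$, continuity then gives $E_\eta\phi=\alpha$ on $N$. For $\eta_1,\eta_2\in N$ and $S\subset\mathcal X_1$, define the event
$$
F(\eta_1,\eta_2;S)=\{\eta_1\in K,\ \eta_2\in K^S\setminus K\}.
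$$
On it, $\eta_1$ is feasible, while $\eta_2$ is excluded, and only by points from $S$. If $S$ is non-null and $\ell\ge0$, then
$$
P^\ell\big(F(0,u;S)\big)>0\quad\text{for some }u\in N. \tag{13}
$$
Indeed, it suffices to choose $u$ with $G'u>\ell$ on a non-null subset of $S$.

**Lemma 3.** Let $\phi$ be optimal, let $v$ attain (5), and put $M_\pm(v)=\mathcal X_1\cap\{\pm G'v>0\}$. For all $\eta_1,\eta_2\in N$, $Q$-almost everywhere,
$$
\phi=0\ \text{ on }F(\eta_1,\eta_2;M_+(v)),\qquad\phi=1\ \text{ on }F(\eta_1,\eta_2;M_-(v)).
$$

*Proof.* We may assume $d\ge2$. Apply (6) with $h=\eta+tv$. By Theorem 3, its last two terms are $o(t)$ uniformly in $\eta\in N$. Let $\operatorname{vol}_R$ be Lebesgue measure on the ball of radius $R$ in $N$. Integrating over this ball and using (3), we obtain, for each $R$,
$$
\begin{aligned}
\int\phi\ \operatorname{vol}_R\{\eta:\eta\in K,\ \eta+tv\notin K\}\,dQ&=o(t),\\
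\int(1-\phi)\operatorname{vol}_R\{\eta:\eta\notin K,\ \eta+tv\in K\}\,dQ&=o(t).
\end{aligned} \tag{14}
$$
On $\{\eta_1\in K\}$, the measure $Q$ is a multiple of $P_{\eta_1}$. Under this law, all constraints defining $K$ are slack at $\eta_1$. The values $s>0$ at which they become active along $\eta_1+s(\eta_2-\eta_1)$ form a homogeneous Poisson process, so they are distinct.

Thus, almost everywhere on $F(\eta_1,\eta_2;S)$, exactly one constraint $(x,y)$ is active where the segment from $\eta_1$ to $\eta_2$ leaves $K$. This constraint excludes $\eta_2$, so $x\in S$. By local finiteness, $K$ coincides near the exit point with the half-space $\{h:G(x)'h\le y\}$.

If $x\in M_+(v)$, the first set in (14) contains, near the exit point, the slab $y-tG(x)'v<G(x)'\eta\le y$. As $G_\zeta(x)\ne0$, its volume is at least a positive multiple of $t$ for large $R$ and small $t$. Dividing (14) by $t$ and applying Fatou's lemma gives $\phi=0$. If $x\in M_-(v)$, the same argument with the slab $y<G(x)'\eta\le y-tG(x)'v$ and the second line of (14) gives $\phi=1$. ∎

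### A.5. Proof of Theorem 4

By Lemma 1 we may work in the limit experiment.

*Step 1: Show sufficiency.* In each case we give an optimal test with level $\alpha$ on all of $\{t\le0\}$. Such a test is UMP for both null hypotheses. Condition A was treated in Step 1 of Section A.2.

Under Condition B, let $W_j=\min\{y/\omega(x):(x,y)\in\Pi,\ x\in S_j\}$ and $a_j=\int_{S_j}\omega$. Then $(W_1,W_2)$ is distributed as $(h_1+\xi_1/a_1,\,h_2+\xi_2/a_2)$. With $c=c(a_1,a_2)$, put
$$
\phi=\mathbb I\{W_1-W_2>c\ \text{ or }\ W^-<0\}.
$$
Its power is $\alpha$ for $t=0$ and at most $\alpha$ for $t<0$. Given $h$ with $h_1>h_2$, let $\eta=(s,s,h_3)$ with $s=\max\{h_2,\,h_1-c_+\}$, so that $h_2\le s\le h_1$.

- If $h\in K$ and $\phi=0$, then $W^-\ge0$, $W_1\ge s$ and $W_2\ge\max\{h_2,h_1-c\}\ge s$. So $\eta\in K$.
- If $\eta\in K$ and $\phi=1$, then $W^-\ge0$, $W_2\ge s\ge h_2$ and $W_1\ge s+c_+\ge h_1$. So $h\in K$.

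Hence $\phi$ matches $(h,\eta)$.

Under Condition C, let $\phi=1$ on $F_S=\{K^S\cap N\ne K\cap N\}$ and $\phi=(\alpha-p(v))/(1-p(v))$ elsewhere. By translation, $E_\eta\phi=\alpha$ on $N$. Write $h=\eta+tv$ with $\eta\in N$. If $t<0$, then $P_h$ is obtained from $P_\eta$ by deleting some points from $S$. This enlarges $K$ and leaves $K^S$ unchanged, so $E_h\phi\le\alpha$. If $t>0$, then $h\in K$ under $P_\eta$. Under $P_h$ we have $\eta\in K^S$, so $\eta\notin K$ implies $F_S$. Hence $\phi$ matches $(h,\eta)$.

*Step 2: Begin the proof of necessity.* By Lemma 2(i), a UMP test $\phi$ for either null hypothesis is optimal. Suppose first that some minimizer $v$ in (5) has $M_+(v)$ null.

If $a^+=0$, then $G'v\le0$. Let $S=\{G'v<0\}$. Under $P_0$, the convex set $K^S\cap N$ contains a neighborhood of zero in $N$, so it is the closure of its rational points. Points from $\mathcal X_0$ exclude no element of $N$. Therefore $F_S$ is almost surely the union of the events $F(0,u;M_-(v))$ over rational $u\in N$. Lemma 3 gives $p(v)\le E_0\phi=\alpha$, which is Condition C.

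If $a^+>0$, let $h=(L/a^+)v$. The test $\mathbb I\{a^+W^+\ge L\}$ has level $\alpha$ and power one at $h$, so $E_h\phi=1$. By (3), $\phi=1$ almost everywhere on $\{h\in K\}$. Under $P_0$, this event is $\{a^+W^+\ge L\}$ and has probability $\alpha$. Thus
$$
\phi=\mathbb I\{a^+W^+\ge L\}\qquad P_0\text{-almost surely}. \tag{15}
$$
Under $P_0$, the event $F(0,u;M_-(v))$ depends only on points from $\mathcal X_1$, so it is independent of $W^+$. By Lemma 3 and (15), it has probability zero for every $u$. By (13), $M_-(v)$ is null, and Condition A holds.

For the remaining steps, suppose that *every* minimizer has $M_+$ non-null. Fix a minimizer $v$ and write $M_\pm=M_\pm(v)$. We derive Condition B.

*Step 3: Show that $E^{R|G|}\phi>0$ for every $R>0$.* Suppose that $E^{R|G|}\phi=0$. For $t>0$, let $h=tv$ and $\ell=R|G|\vee G'h$, and take $\Lambda$ from Lemma 2. The law $P^\ell$ is absolutely continuous with respect to both $P_h$ and $P^{R|G|}$. So $\Lambda(K)\ge1$ almost surely under $P^\ell$.

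Multiplying the intensity by $j\ge1$ on the strip $\ell\le y\le\ell+|G|$, which has finite measure, gives an equivalent law. Taking the expectation of $\Lambda(K)$ under this law yields
$$
1\le\int\exp\Big(-\int(G'\eta-\ell)_+-(j-1)\int\min\{(G'\eta-\ell)_+,|G|\}\Big)\Lambda(d\eta).
$$
For $j=1$ the right side is finite, since $dP^\ell/dP_h$ is bounded. Letting $j\to\infty$, dominated convergence gives $\Lambda\{\eta:G'\eta\le\ell\}\ge1$. Choose such an $\eta$ in the support of $\Lambda$ and put $u_t=\eta/t$. Then
$$
a(v-u_t)\le L/t,\qquad G'u_t\le(R|G|/t)\vee G'v .
$$
These inequalities bound $a(-u_t)$ and $a(u_t)$ as $t\to\infty$. A limit point $u\in N$ satisfies $G'v\le G'u\le(G'v)_+$, so $\{G'u>0\}=M_+$. Under $P_0$, the event $F(0,ju;M_+)$ then occurs for some integer $j$ almost surely. Lemma 3 gives $E_0\phi=0$, a contradiction.

*Step 4: Find a single least favorable point.* Fix $t>0$, let $h=tv$, and take $\Lambda$ from Lemma 2. For $R\ge|h|$ we have $P^{R|G|}\ll P_h$, and under $P^{R|G|}$ the set $K$ contains the ball of radius $R$. By Step 3 and Lemma 2, this ball has $\Lambda$-measure at most one. Hence $\Lambda(N)\le1$.

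By Lemma 3 and (13) with $\ell=(G'h)_+$, we have $P_h\{\phi<1\}>0$. On $\{\phi<1\}$, $\Lambda(K)\ge1$. So $\Lambda(N)=1$, and on that event the closed set $K$ almost surely contains the support of $\Lambda$. Choose $\eta_t$ in the support. Together with the last assertion of Lemma 2, this shows that
$$
\phi\text{ matches }(tv,\eta_t),\qquad a(w_t)\le L,\qquad\text{where }w_t=tv-\eta_t . \tag{16}
$$

*Step 5: Show that $M_-$ is null.* Suppose not, and choose $u\in N$ with $G'u>0$ on a non-null subset of $M_-$. We claim that $G'w_t\le0$ for every $t>0$. Otherwise, for small $\varepsilon>0$, the region
$$
G'\eta_t+\varepsilon(G'u)_+\le y<tG'v
$$
has positive measure. Under $P_{\eta_t}$, with positive probability this region contains a point and the independent event $F(\eta_t,\eta_t+\varepsilon u;M_-)$ occurs. Then $tv\notin K$, and $\phi=1$ by Lemma 3. This contradicts (16) and proves the claim.

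Now (6) and (16) give $\beta(t)=1-(1-\alpha)e^{-a(-w_t)}$. By Theorem 3, $(1-\alpha)a(-w_t/t)\to J$ as $t\downarrow0$. So $w_t/t$ is bounded, and any limit point $\bar v$ attains (5) with $G'\bar v\le0$. Then $M_+(\bar v)$ is null, contrary to our supposition.

*Step 6: Identify the direction of $G_\zeta$.* The contribution of $\mathcal X_0$ to (5) is the same for all candidates. So $v$ also minimizes the contribution of $\mathcal X_1$, whose value $J_1$ is positive because $M_+$ is non-null. Let $U_t=\mathcal X_1\cap\{G'w_t<0\}$. If $U_t$ is null, then $tJ_1\le\alpha a(w_t)\le\alpha L$. Fix $t>\alpha L/J_1$, so that $U_t$ is non-null, and write $h=tv$ and $\eta=\eta_t$. On $\mathcal X_1$, let $z=G_\zeta/|G_\zeta|$, regarded as a unit vector in $N$.

We claim that $z$ is constant on $U_t\cup M_+$. Let $z_1$ and $z_2$ be essential values of $z$ on $U_t$ and on $M_+$ respectively, and suppose that $z_1\ne z_2$. For $u=z_2-z_1$ we have $z_1'u<0<z_2'u$. Put $\ell=G'h\vee G'(\eta+u)$ and, for $R>1$, consider the disjoint regions
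$$
\begin{aligned}
&\{x\in U_t,\ G'u<0,\ \ell\le y<G'\eta\},\\
&\{x\in M_+,\ \ell\le y<G'(\eta+Ru)\},\\
&\{x\notin M_+,\ \ell\le y<G'(\eta+Ru)\}.
\end{aligned}
$$
The first has positive measure, and so does the second for large $R$. Under $P^\ell\ll P_h$, with positive probability the first two contain a point and the third is empty. On this event $\eta\notin K$, so $\phi=1$ by (16). But $F(\eta+u,\eta+Ru;M_+)$ also occurs, so $\phi=0$ by Lemma 3. This contradiction proves the claim. Call the common value $z_0$. It does not depend on $t$, since $M_+$ does not.

Next, $U_t\cap M_+$ is null. Otherwise, put $\ell=G'h\vee G'(\eta-z_0)$, so that $\ell<G'\eta$ on $U_t\cap M_+$. Then $F(\eta-z_0,\eta;M_+)$ has positive probability under $P^\ell\ll P_h$. On this event, (16) again gives $\phi=1$ while Lemma 3 gives $\phi=0$.

*Step 7: Conclude.* Put
$$
S_1=M_+,\qquad S_2=\{x\in\mathcal X_1:z=z_0\}\setminus M_+,\qquad S_3=\{x\in\mathcal X_1:z\ne z_0\}.
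$$
By Step 5, $G'v=0$ on $S_2\cup S_3$. By Step 6, $U_t\subset S_2$ for large $t$. So $S_2$ is non-null and $G'w_t\ge0$ on $S_1\cup S_3$. By (16),
$$
a^++\int_{S_1\cup S_3}|G'v-G'\eta_t/t|\le a(w_t)/t\le L/t .
$$
Let $t\to\infty$. We obtain $a^+=0$. Since finite-dimensional subspaces of $L^1$ are closed, we also obtain $u\in N$ with $G'u=G'v$ on $S_1\cup S_3$.

On $S_1\cup S_2$, put $\omega=G'u=|G_\zeta|\,z_0'u$. This function is positive, because $G'v>0$ on $S_1$ forces $z_0'u>0$. Every $h$ can be written uniquely as $t(h)v+h_2u+h_3$ with $h_3\in N$ and $z_0'h_3=0$. Put $h_1=t(h)+h_2$. Then $G'h$ equals $\omega h_1$ on $S_1$, $\omega h_2$ on $S_2$, and $G'h_3$ on $S_3$. This is Condition B. ∎

### A.6. Proof of Theorem 5

Sufficiency in (i) follows from Step 1 of Section A.2 and Lemma 1. For necessity, let $\phi$ be a two-sided UMP test in the limit experiment. It is optimal both for $\tau$ and for $-\tau$.

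*Step 1: Derive Condition A.* Let $v$ attain (5), and let $\tilde v$ minimize the same integral subject to $t(\tilde v)=-1$. Lemma 3 applies to both. By (13), the sets $M_+(v)\cap M_-(\tilde v)$ and $M_-(v)\cap M_+(\tilde v)$ are null. So $u=v+\tilde v\in N$ satisfies
$$
\{G'u>0\}=M_+(v)\cup M_+(\tilde v),\qquad\{G'u<0\}=M_-(v)\cup M_-(\tilde v).
$$
Suppose that the first set is non-null. Under $P_0$, there is almost surely a rational $s>0$ such that $su$ is excluded by exactly one point. That point comes from $M_+(v)$ or $M_+(\tilde v)$, so Lemma 3 gives $E_0\phi=0$. If the second set is non-null, the same argument along $-u$ gives $E_0\phi=1$. Since $E_0\phi=\alpha$, both sets are null, and Condition A holds.

*Step 2: Exclude a change of sign.* Suppose that $a^+$ and $a^-$ are both positive. By (15) and its mirror image, $\phi$ equals both $\mathbb I\{a^+W^+\ge L\}$ and $\mathbb I\{a^-W^-\ge L\}$ under $P_0$. This is impossible, since these indicators are independent and nondegenerate. This proves (i).

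*Step 3: Treat a vector $\tau$.* Now $N$ has codimension $k\ge2$. An AUMP test remains AUMP in each submodel $N+\mathbb Rv$ with $v\notin N$, and these submodels satisfy Assumption 1. Let $\mathcal V=\{v:G'v=0\text{ on }\mathcal X_1\}$. By Assumption 1(iv), $\mathcal V\cap N=\{0\}$. By part (i), $\mathcal V+N=\mathbb R^d$, and $G'v$ does not change sign for any $v\in\mathcal V$. Hence $m'v\ne0$ for every nonzero $v\in\mathcal V$. This is impossible because $\dim\mathcal V=k\ge2$. ∎

### A.7. Proof of Theorem 6

*Step 1: Compute the limiting power.* By Assumptions 1(iv) and 3, Condition B holds with $\mathcal X_0$ null and $\omega$ the derivative of $g_j$ at $\theta_{0j}$. For $X_i\in S_j$ we have $\{V_i<s\}=\{Y_i<g_j(X_i,s)\}$. As in (9), for $y_n=o(n)$,
$$
nP_{n,h}\{X_1\in S_j,\ n(V_1-\theta_{0j})<y_n\}=a_j(y_n-h_j)_++o(1+|y_n|).
$$
The argument of Section A.2 gives $\hat a_j\to a_j$ in probability and $n(\hat\tau-\tau_0)\rightsquigarrow W_1-W_2$. Since $c(\cdot,\cdot)$ is continuous, (i) follows from Step 1 of Section A.5. For (ii), it remains to show that
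$$
\phi=\mathbb I\{W_1-W_2>L/a_1\ \text{ or }\ W_2-W_1>L/a_2\}
$$
is UMP unbiased in the limit experiment.

*Step 2: Derive the consequence of unbiasedness.* Fix $h_3$. By (3), $(W_1,W_2)$ is sufficient for $(h_1,h_2)$, so let $\psi(W_1,W_2)$ be an unbiased test. Its power is $\alpha$ at $(s,s)$ by continuity, and at least $\alpha$ at $(s+\varepsilon,s)$. The law at $(s+\varepsilon,s)$ is the law at $(s,s)$ conditioned on $W_1\ge s+\varepsilon$. Hence
$$
E_{(s,s)}[\psi\mid W_1<s+\varepsilon]\le\alpha .
$$
Put $q_1(s)=E\psi(s,s+\xi_2/a_2)$. The left side differs by $O(\varepsilon)$ from the average of $q_1$ over $[s,s+\varepsilon]$. Lebesgue's differentiation theorem gives $q_1\le\alpha$ almost everywhere.

*Step 3: Compare conditional powers.* Under any $(h_1,h_2)$, given $W_1=s<W_2$, the variable $W_2-s$ is distributed as $(h_2-s)_++\xi_2/a_2$. By Step 2, the conditional power of $\psi$ is at most $\min\{1,\alpha e^{a_2(h_2-s)_+}\}$. This is the conditional power of $\phi$. The same holds with the groups interchanged, so $\phi$ is at least as powerful as $\psi$. The formula also shows that $\phi$ has power $\alpha$ on $N$ and at least $\alpha$ elsewhere. Lemma 1 completes the proof. ∎
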